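\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\setcitestyle{aysep={}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Nb}{\bar{\mathbf{N}}}
\newcommand{\CI}{CI_{\mathrm{TIB}}^{n,\alpha}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\title{A short proof of uniform asymptotic coverage for dependence-robust confidence intervals in the Poisson capture-recapture model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Capture-recapture (CRC) surveys infer the size of a population from the overlap between incomplete samples. When the dependence between samples is known only through bounds on pairwise odds ratios, that size is partially identified. Sun, Van Baelen, Plettinckx and Crawford proposed a test inversion bootstrap confidence interval for this setting. Their main theorem states that, as the number of independent Poisson tables grows, the interval attains at least its nominal coverage, uniformly over a compact set of positive parameters obeying the bounds. Their proof appeals to the general theory of bootstrap tests for moment inequalities. In this work, we prove the full theorem directly from the normal limit of the Poisson distribution, Slutsky's lemma and Chebyshev's inequality. The bootstrap distribution functions have to be controlled at only two fixed points. Under the same assumptions, the argument also gives asymptotic coverage from a single table when the population size and cell means grow in proportion.
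\end{abstract}

\paragraph{Statement of Significance.} The coverage guarantee for dependence-robust CRC intervals has rested on a general theorem about the nonparametric bootstrap, although the intervals are computed with a parametric bootstrap. This paper gives an elementary and self-contained proof for the parametric procedure, under the original assumptions.

\section{Introduction}

The size of a hidden population is often estimated by matching individuals across several incomplete samples. The resulting capture-recapture (CRC) data form a contingency table that lacks the count of individuals who were never sampled \citep{fienberg}. Any inference about that count depends on what is assumed about dependence between the samples. \citet{sun} assume only bounds on some pairwise odds ratios. They translate the bounds into moment inequalities, and invert a two-step test of these inequalities to obtain the \emph{test inversion bootstrap} (TIB) confidence interval. Their Theorem 1 asserts that it has uniform asymptotic coverage in the Poisson model with a compact parameter space.

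Two-step tests have been studied from several directions. \citet{berger} and \citet{silvapulle} confine a nuisance parameter to a preliminary confidence region and pay for this with a Bonferroni correction. \citet{rsw} apply the idea to moment inequalities. Their proof of uniform validity follows drifting subsequences of distributions, as in \citet{andrews}, and draws on the uniform bootstrap theory of \citet{rs}. \citet{bai} let the number of inequalities grow, and \citet{kim} adapts the method to tests of sign agreement. The proof in \citet{sun}, the only one we know for the TIB interval, verifies a uniform integrability condition and then cites Theorem 3.1 of \citet{rsw}.

How much of this theory does the CRC problem require? Two observations remove most of it. First, a Poisson bootstrap sample is a sample from the original model at a nearby parameter. One application of the central limit theorem therefore describes both the data and the bootstrap. Second, to show that the test accepts, it is enough to place a fixed number between each statistic and its critical value. This takes one value of a bootstrap distribution function for each of the two steps.

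In this paper, we use these observations to prove the theorem of \citet{sun} under its original assumptions, without citing their lemmas or any theorem about the bootstrap. The closest earlier argument is that of \citet{rsw}. From it we keep the Bonferroni bound, the use of monotonicity, and the passage to subsequences, with a separate case when every inequality is slack. Studying the bootstrap along deterministic parameter sequences is also an established technique \citep[see][]{beran}. Our contribution is to combine these devices so that no general theory is needed.

\section{Motivating application}

\citet{sun} estimate the number of people who inject drugs in Brussels from one table, formed by three samples containing 306 distinct individuals. Resampling whole tables produces no variation when there is only one. Their procedure therefore fits a Poisson distribution to each cell, computes means and variances of the moment functions under the fitted distribution, and resamples from it.

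Theorem 3.1 of \citet{rsw} is stated for sample means, sample variances and resampling from the empirical distribution, so it does not literally cover this procedure. The difference persists in large samples: the fitted mean of a moment function has strictly smaller asymptotic variance than its sample mean (Appendix \ref{app:cor}). We work throughout with the Poisson procedure, and return to the case of one table in Section \ref{sec:app}.

\section{Setting}

A survey with $k\ge2$ samples has $c=2^k-1$ observable cells. For $\m\in[0,\infty)^c$, let $P_\m$ be the distribution under which the tables $\N_1,\dots,\N_n$ are independent, each with independent Poisson entries of means $m_1,\dots,m_c$. Write $\Nb$ for the average table and $M$ for the population size.

Given a pair of samples, let $m_{11}$, $m_{10}$ and $m_{01}$ be the sums of the $m_i$ over the cells lying in both samples, in the first but not the second, and in the second but not the first. Define $N_{11},N_{10},N_{01}$ from a table $\N$ in the same way. For each of $\omega\ge1$ pairs, the analyst supplies numbers $0\le\eta<\xi$ and assumes that
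\begin{equation}\label{eq:or}
\eta\;\le\;\mathrm{OR}=\frac{m_{11}(M-m_{11}-m_{10}-m_{01})}{m_{10}\,m_{01}}\;\le\;\xi .
\end{equation}
The bounds may differ between pairs, and we suppress the index of the pair.

\section{Methods}

\subsection{Partial identification}

The parameter space $\Theta$ consists of points $(M,\m)$ satisfying \eqref{eq:or} for every restricted pair, and the model is $\mathcal P=\{P_\m:(M,\m)\in\Theta\}$. The assumptions are those of \citet{sun}.

\begin{assum}[Feasibility]\label{a1} $\Theta\ne\emptyset$. \end{assum}
\begin{assum}[Compactness]\label{a2} $\Theta$ is a compact subset of $(0,\infty)^{c+1}$. \end{assum}
\begin{assum}[Correctness]\label{a3} $\Theta$ contains the true value $(M^*,\m^*)$. \end{assum}

For $P=P_{\m^*}$, the identification set $M_I(P)$ collects the $M$-coordinates of the maximizers of $\sum_i(m_i^*\log m_i-m_i)$ over $\Theta$. The $i$th term has its unique maximum at $m_i=m_i^*$, so by Assumption \ref{a3},
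\begin{equation}\label{eq:id}
M_I(P_{\m^*})=\{M:(M,\m^*)\in\Theta\}.
\end{equation}
One may instead take $M_I(P_{\m^*})$ to be the whole interval of values of $M$ allowed by \eqref{eq:or}. Adding all such points to $\Theta$ preserves the three assumptions, so our results cover that reading too.

\subsection{Dependence-robust interval estimates}

\subsubsection{Definition and algorithm}\label{sec:def}

We recall the procedure of \citet{sun}. Each restricted pair contributes two moment functions,
\begin{equation}\label{eq:g}
g(\N,M)=\pm\bigl[N_{11}(M+1-N_{11}-N_{10}-N_{01})-\gamma N_{10}N_{01}\bigr],
\end{equation}
one with the plus sign and $\gamma=\xi$, and one with the minus sign and $\gamma=\eta$. List them as $g_1,\dots,g_\rho$, where $\rho=2\omega$. (Omitting a bound removes one function. The proofs apply to any non-empty list, provided $\Theta$ is compact.)

Let $\mu_j(\y,M)$ and $\sigma_j^2(\y,M)$ be the mean and variance of $g_j(\N_1,M)$ under $P_\y$, and let $\mu=(\mu_1,\dots,\mu_\rho)$. For a candidate value $M$, put
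\[
\bar W_j=\mu_j(\Nb,M),\qquad S_j=\sigma_j(\Nb,M),\qquad T_n=\max_j\frac{\sqrt n\,\bar W_j}{S_j}.
\]
If $S_j=0$ we replace it by $1$. Remark 1 in the Appendix shows that this convention does not matter. For $x\in\R$ and $\zeta\in\R^\rho$, define the nonrandom functions
\begin{align*}
K_n(x,\y,M)&=P_\y\Bigl\{\max_j\frac{\sqrt n\,(\mu_j(\y,M)-\bar W_j)}{S_j}\le x\Bigr\},\\
A_n(x,\zeta,\y,M)&=P_\y\Bigl\{\max_j\frac{\sqrt n\,(\bar W_j-\mu_j(\y,M)+\zeta_j)}{S_j}\le x\Bigr\}.
\end{align*}
The parametric bootstrap evaluates these functions at the observed value $\y=\Nb$.

Fix $0<\beta<\alpha\le1$, and write $F^{-1}(p)=\inf\{x:F(x)\ge p\}$. The first step of the test computes
\[
\hat\kappa=K_n^{-1}(1-\beta,\Nb,M),\qquad
Q_n=\{z\in\R^\rho: z_j\le \bar W_j+S_j\hat\kappa/\sqrt n\ \text{ for all } j\}.
\]
The second step computes
\[
\zeta_j^*=\min\{\bar W_j+S_j\hat\kappa/\sqrt n,\;0\},\qquad
\hat\tau=A_n^{-1}(1-\alpha+\beta,\zeta^*,\Nb,M).
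\]

\begin{defn}[TIB confidence interval]
$\CI$ is the set of $M\in\R_+$ for which $Q_n\subseteq\R_-^\rho$ or $T_n\le\hat\tau$.
\end{defn}

\subsubsection{Coverage under restrictions on pairwise dependence}

The first lemma collects what we need to know about the moment functions. Gradients are taken with respect to the cell means.

\begin{lem}[Moments]\label{lem:mom}
Each $\mu_j$ is a quadratic polynomial in $(\m,M)$, and each $\sigma_j^2$ is a polynomial. If all cell means are positive, then $\sigma_j>0$ and $\nabla\mu_j\ne0$. On $\Theta$ we have $\mu_j\le0$.
\end{lem}

The second lemma is deterministic. It gives a condition for acceptance that mentions none of the random quantities $\hat\kappa$, $\zeta^*$ and $\hat\tau$.

\begin{lem}[Two thresholds]\label{lem:two}
Let $(M,\m)\in\Theta$, write $\mu=\mu(\m,M)$, and put $U_n=\max_j\sqrt n\,(\mu_j-\bar W_j)/S_j$. Suppose that real numbers $u$ and $t$ satisfy
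\begin{equation}\label{eq:two}
K_n(u,\Nb,M)<1-\beta,\qquad A_n(t,\mu,\Nb,M)<1-\alpha+\beta .
\end{equation}
If $U_n\le u$ and $T_n\le t$, then $M\in\CI$.
\end{lem}

Choosing $u$ and $t$ from a normal limit leads to the main result, which is Theorem 1 of \citet{sun}.

\begin{thm}[Uniform asymptotic coverage]\label{thm:main}
In the Poisson model with restrictions \eqref{eq:or}, let Assumptions \ref{a1}--\ref{a3} hold and let $0<\beta<\alpha\le1$. Then
\begin{equation}\label{eq:main}
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}\ \inf_{M\in M_I(P)}P\{M\in\CI\}\ \ge\ 1-\alpha .
\end{equation}
\end{thm}

The complete proof is in Sections \ref{app:mom}--\ref{app:main} of the \emph{Supplementary Appendix}.

\section{Application: one table from a large population}\label{sec:app}

Theorem \ref{thm:main} lets the number of tables grow, whereas the Brussels study has $n=1$. The proof depends on the total cell counts being large, and a single survey of a large population also achieves this. Multiplying $(M,\m)$ by a constant leaves the odds ratios in \eqref{eq:or} unchanged, so the following limit respects the restrictions.

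\begin{cor}[Coverage from one table]\label{cor}
Under the hypotheses of Theorem \ref{thm:main},
\[
\liminf_{\lambda\to\infty}\ \inf_{(M,\m)\in\Theta}P_{\lambda\m}\bigl\{\lambda M\in CI_{\mathrm{TIB}}^{1,\alpha}\bigr\}\ \ge\ 1-\alpha .
\]
\end{cor}

\section{Discussion}

The earlier route to Theorem \ref{thm:main} passes through a uniform integrability estimate, limit theory for resampling from empirical distributions, approximation of entire distribution functions, and a coverage theorem for the first-step region. The present proof uses none of these. The Poisson bootstrap stays within a finite-dimensional family, and Lemma \ref{lem:two} reduces both steps of the test to inequalities at fixed points. The covariance matrix of the moment functions may be singular, and the identification set may shrink to a point.

The results have limitations. First, the argument uses the Poisson model and compactness, so it does not replace the nonparametric theorem of \citet{rsw}. Second, Corollary \ref{cor} is asymptotic and requires all cell means to grow at the same rate. It gives no error bound for a particular table. Third, we do not treat the profile likelihood interval of \citet{sun}, which their theorem also does not cover.

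\appendix
\section*{Supplementary Appendix}
\section{Proofs}

Besides Chebyshev's inequality, we use two textbook facts, where $\Rightarrow$ denotes convergence in distribution. If $X$ is Poisson with mean $\nu\to\infty$, then $(X-\nu)/\sqrt\nu\Rightarrow\mathcal N(0,1)$. If $X_n\Rightarrow X$ and $Y_n$ tends in probability to a constant $y$, then $f(X_n,Y_n)\Rightarrow f(X,y)$ for continuous $f$ (Slutsky's lemma).

\subsection{Lemma \ref{lem:mom}}\label{app:mom}

Lemma \ref{lem:mom} is a direct calculation.

\begin{proof}[Proof of Lemma \ref{lem:mom}]
The counts $N_{11},N_{10},N_{01}$ are sums over disjoint non-empty sets of cells, so they are independent Poisson variables. Since $\E[N_{11}(N_{11}-1)]=m_{11}^2$, the mean of \eqref{eq:g} is
\[
\mu_j=\pm\bigl[m_{11}(M-m_{11}-m_{10}-m_{01})-\gamma m_{10}m_{01}\bigr].
\]
On $\Theta$ this equals $\pm m_{10}m_{01}(\mathrm{OR}-\gamma)$, which is at most $0$ by \eqref{eq:or}. The variance is a polynomial because Poisson moments are polynomials in the mean.

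Now let all cell means be positive. The derivative of $\mu_j$ with respect to a cell mean contributing to $m_{10}$ is $\mp(m_{11}+\gamma m_{01})\ne0$. Also, $g_j$ is a nonconstant polynomial in the counts and every table has positive probability, so $\sigma_j>0$.
\end{proof}

\subsection{Lemma \ref{lem:two}}

Lemma \ref{lem:two} is the monotonicity argument of \citet{rsw}, applied at fixed thresholds.

\begin{proof}[Proof of Lemma \ref{lem:two}]
The first inequality in \eqref{eq:two} gives $U_n\le u\le\hat\kappa$, so $\mu_j\le\bar W_j+S_j\hat\kappa/\sqrt n$ for every $j$. Since also $\mu_j\le0$, we have $\mu_j\le\zeta_j^*$. The function $A_n$ is nonincreasing in each $\zeta_j$, and therefore
\[
A_n(t,\zeta^*,\Nb,M)\le A_n(t,\mu,\Nb,M)<1-\alpha+\beta .
\]
Hence $T_n\le t\le\hat\tau$.
\end{proof}

\subsection{Theorem \ref{thm:main}}\label{app:main}

We compute one normal limit along a worst-case sequence of parameters, and read the thresholds from it.

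\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:id}, there are points $(M_n,\m_n)\in\Theta$ such that, along a subsequence, $p_n=P_{\m_n}\{M_n\in\CI\}$ tends to the left side of \eqref{eq:main}. All statistics below are computed at $M_n$. Put $\mu^{(n)}=\mu(\m_n,M_n)$. By compactness and Lemma \ref{lem:mom}, we may pass to a further subsequence along which
\[
(M_n,\m_n)\to(M,\m)\in\Theta,\qquad \sqrt n\,\mu^{(n)}\to h\in[-\infty,0]^\rho .
\]

\emph{The normal limit.} Let $\y_n\to\m$ be any deterministic sequence of cell means. Under $P_{\y_n}$, the vector $n\Nb$ has independent Poisson entries with means $n\y_n$, so $\sqrt n(\Nb-\y_n)\Rightarrow G\sim\mathcal N(0,\operatorname{diag}\m)$. Hence $S_j\to s_j=\sigma_j(\m,M)>0$ in probability. Because $\mu_j$ is quadratic,
\[
\sqrt n\,\bigl(\bar W_j-\mu_j(\y_n,M_n)\bigr)
=\nabla\mu_j\Bigl(\frac{\Nb+\y_n}{2},M_n\Bigr)\cdot\sqrt n(\Nb-\y_n)
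\ \Rightarrow\ Z_j=\nabla\mu_j(\m,M)\cdot G,
\]
jointly in $j$. Each $Z_j$ is normal with positive variance, by Lemma \ref{lem:mom}. Define
\[
K(x)=\Pr\Bigl\{\max_j\frac{-Z_j}{s_j}\le x\Bigr\},\qquad
A(x)=\Pr\Bigl\{\max_j\frac{Z_j+h_j}{s_j}\le x\Bigr\}.
\]
A maximum equals $x$ only if one of its terms does. So $K$ is a continuous distribution function, and so is $A$ unless every $h_j=-\infty$, in which case $A\equiv1$. By Slutsky's lemma, for every $x\in\R$,
\begin{equation}\label{eq:lim}
K_n(x,\y_n,M_n)\to K(x),\qquad A_n(x,\mu^{(n)},\y_n,M_n)\to A(x).
\end{equation}
(In $A_n$, a term with $h_j=-\infty$ tends to $-\infty$ in probability and drops out.)

We use \eqref{eq:lim} in two ways. Taking $\y_n=\m_n$ gives
\begin{equation}\label{eq:data}
P_{\m_n}\{U_n\le x\}\to K(x),\qquad P_{\m_n}\{T_n\le x\}\to A(x).
\end{equation}
Next, let $D_n=\{\y\in[0,\infty)^c:\|\y-\m_n\|\le n^{-1/4}\}$. For fixed $x$, \eqref{eq:lim} holds for every choice of $\y_n\in D_n$, and thus uniformly over $D_n$. Chebyshev's inequality gives $P_{\m_n}\{\Nb\notin D_n\}\le n^{-1/2}\sum_i m_{n,i}\to0$. Consequently, in $P_{\m_n}$-probability,
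\begin{equation}\label{eq:boot}
K_n(x,\Nb,M_n)\to K(x),\qquad A_n(x,\mu^{(n)},\Nb,M_n)\to A(x).
\end{equation}

\emph{The thresholds.} Suppose some $h_j$ is finite. For small $\varepsilon>0$, continuity provides $u$ and $t$ with
\[
K(u)=1-\beta-\varepsilon,\qquad A(t)=1-\alpha+\beta-\varepsilon .
\]
By \eqref{eq:boot}, condition \eqref{eq:two} holds with probability tending to one. Lemma \ref{lem:two} and \eqref{eq:data} then give
\[
1-p_n\le P_{\m_n}\{U_n>u\}+P_{\m_n}\{T_n>t\}+o(1)\ \longrightarrow\ (\beta+\varepsilon)+(\alpha-\beta+\varepsilon).
\]
Letting $\varepsilon\downarrow0$ yields $\lim p_n\ge1-\alpha$.

If every $h_j=-\infty$, choose $u$ with $K(u)>1-\beta$. With probability tending to one, $\hat\kappa\le u$ by \eqref{eq:boot} and $T_n\le-u-1$ by \eqref{eq:data}. On that event $\bar W_j+S_j\hat\kappa/\sqrt n<0$ for all $j$, so $Q_n\subseteq\R_-^\rho$. Hence $p_n\to1$.
\end{proof}

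\paragraph{Remark 1:} By Lemma \ref{lem:mom}, $S_j$ can vanish only when some cell is empty in all $n$ tables. A different convention for this event changes $K_n$ and $A_n$ by at most $\sum_i e^{-ny_i}$, whatever $x$ and $\zeta$ are. This bound tends to zero uniformly on $D_n$ and is absorbed by the strict margins in the choice of $u$ and $t$. For large $n$, the observed data have no empty cell when $\Nb\in D_n$. The theorem therefore holds under any convention.

\paragraph{Remark 2:} In practice, the bootstrap probabilities are replaced by frequencies among $B$ replicates. These frequencies are still monotone in $\zeta$, so Lemma \ref{lem:two} is unchanged. At the fixed arguments in \eqref{eq:boot}, they are conditionally unbiased with variance at most $1/(4B)$. The theorem thus remains true if $B\to\infty$ with $n$, at any rate.

\subsection{Corollary \ref{cor}}\label{app:cor}

The corollary follows by rescaling, once the variance is written out. This calculation is not needed for Theorem \ref{thm:main}.

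\begin{proof}[Proof of Corollary \ref{cor}]
Fix $j$. Write $a,b,d$ for the means of $N_{11},N_{10},N_{01}$, and $X_1,X_2,X_3$ for these counts minus their means. Expanding \eqref{eq:g} gives
\begin{align*}
\pm(g_j-\mu_j)={}&(M-2a-b-d)X_1-(a+\gamma d)X_2-(a+\gamma b)X_3\\
&-(X_1^2-X_1-a)-X_1X_2-X_1X_3-\gamma X_2X_3 .
\end{align*}
The $X_i$ are independent and centered, with $\E X_1^2=\E X_1^3=a$ and $\E X_1^4=a+3a^2$. The seven terms are therefore uncorrelated, and $\sigma_j^2=v_j+w_j$, where
\begin{equation}\label{eq:var}
\begin{aligned}
v_j&=a(M-2a-b-d)^2+b(a+\gamma d)^2+d(a+\gamma b)^2,\\
w_j&=2a^2+ab+ad+\gamma^2bd .
\end{aligned}
\end{equation}
As functions of $(\m,M)$, the polynomials $\mu_j$, $v_j$ and $w_j$ are homogeneous of degrees $2$, $3$ and $2$. Both $v_j$ and $w_j$ are positive on $\Theta$.

Consider the test of the value $\lambda M$ with $n=1$, and put $\mathbf Y=\N_1/\lambda$. By homogeneity, $\bar W_j=\lambda^2\mu_j(\mathbf Y,M)$ and $S_j=\lambda^{3/2}S_j'$, where
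\[
S_j'=\bigl(v_j(\mathbf Y,M)+w_j(\mathbf Y)/\lambda\bigr)^{1/2}
\]
whenever no cell is empty. After $\zeta$ and $Q_n$ are divided by $\lambda^2$, this is exactly the test of $M$ in Section \ref{sec:def}, with $(\lambda,\mathbf Y,S_j',P_{\lambda\y})$ in place of $(n,\Nb,S_j,P_\y)$.

The proofs of Lemma \ref{lem:two} and Theorem \ref{thm:main} use only two properties of these objects. The first is that $n\Nb$ has independent Poisson entries with means $n\y$, where $n\to\infty$ need not be an integer. The second is that $S_j$ is positive and has the same positive limit in probability along every sequence $\y_n\to\m$. Both hold after the substitution, with $s_j=v_j(\m,M)^{1/2}$, and the corollary follows.
\end{proof}

\paragraph{Remark 3:} In \eqref{eq:var}, $v_j=\operatorname{Var}Z_j$. For fixed parameters in $\Theta$ and $n\to\infty$, the fitted mean $\bar W_j$ thus has asymptotic variance $v_j/n$, while the sample mean of $g_j$ has variance $(v_j+w_j)/n$. This is the difference noted in Section 2.

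\end{document}
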